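# Best Arm Identification with Minimal Regret, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how little cumulative regret an agent can incur while identifying the best arm of an exponential family bandit with error probability at most $\delta$. Write $L=\log(1/\delta)$. Yang, Tan and Jin attained the optimal leading term $\mathrm I^*(\boldsymbol\mu)L$ with $o(L\log^2L)$ samples. We determine the next terms. For a sample complexity $T$ of any order between $\omega(L)$ and $L^2$, our algorithm has regret at most
$$\mathrm I^*(\boldsymbol\mu)\big(L+\tfrac12\log L\big)+(1+o(1))\,H(\boldsymbol\mu)L^2/T+O(1),$$
where $H$ is explicit. We prove a matching lower bound for every $\delta$-PAC algorithm, outside a set of instances of arbitrarily small measure. Thus any superlogarithmic number of samples suffices for asymptotic optimality, while $\Theta(L^2)$ samples are necessary and sufficient to come within a constant of the minimal regret. The same analysis gives the sample complexity of classical best arm identification up to an additive constant, for almost every instance.

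## 1. Introduction

In fixed-confidence best arm identification (BAI), an agent samples arms until it can name the best one with error probability at most $\delta$. When each pull treats a patient, the harm done by inferior arms matters as much as the length of the experiment. This led Yang, Tan and Jin (2026) to introduce *BAI with minimal regret*, in which the objective is the expected regret accumulated before stopping.

With $L=\log(1/\delta)$, they showed that the optimal regret is $(1+o(1))\mathrm I^*(\boldsymbol\mu)L$, where $\mathrm I^*$ is the Lai–Robbins constant. They also showed that attaining it requires $\omega(L)$ samples, and that their algorithm DKL-UCB attains it with $o(L\log^2L)$ samples. This leaves a gap in the sample complexity. It also leaves open how large the $o(L)$ remainder must be, and how much regret each additional sample saves. We answer these three questions.

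**Main contributions.**

(i) In Section 3, we prove that the regret must contain two further terms: $\frac12\mathrm I^*(\boldsymbol\mu)\log L$ on most instances, and $H(\boldsymbol\mu)L^2/\mathbb E[\tau_\delta]$ on every instance. In particular, the regret of DKL-UCB exceeds $\mathrm I^*(\boldsymbol\mu)L$ by $\omega(L/\log^2L)$.

(ii) In Sections 4 and 5, we construct an algorithm, Anchored Elimination, that matches both terms on every instance. Under one tuning, it is asymptotically optimal with $\mathbb E[\tau_\delta]/L$ diverging as slowly as desired. Under another, its regret is at most $\mathrm I^*(\boldsymbol\mu)(L+\frac12\log L)+O(1)$.

(iii) Both bounds extend to convex combinations of regret and sample complexity. In Section 6, we obtain the expansion $\Gamma^*(\boldsymbol\mu)(L+\frac12\log L)+O(1)$ for BAI with minimal samples, where $\Gamma^*$ is the characteristic time.

**Related work.** Garivier and Kaufmann (2016) found the leading term of the sample complexity of BAI. Degenne et al. (2019b) and Zhang and Ying (2023) studied regret and identification jointly. Sharp first-order theories with sampling costs were developed by Chan and Lai (2006), Kanarios et al. (2024) and Qin and Russo (2024). The last of these works determines the first-order frontier between length and regret in a finite-population model. The allocation problem in Section 2 comes from this literature, and we claim no novelty for its first-order consequences at a fixed sampling cost.

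The finite-confidence bounds known to us that have the exact leading constant for general $K$ have remainders of order at least $\sqrt L$. See Degenne et al. (2019a) and, for a top-two rule with a fixed leader fraction, Nguyen and Dam (2026).

For open-ended tests on one data stream, $\log L$ corrections are classical (Lorden, 1973; Pollak and Siegmund, 1975). The optimality theory of Pollak (1978) for mixture rules is the closest precursor of our $\frac12\log L$ term. In that setting, no arms are chosen and the boundary of the null hypothesis is a known point. Second-order results also exist for sequential design with finitely many parameter values (Keener, 1984) and for sequential multiple testing (Liu and Song, 2026). Lower bounds that hold outside a small set of parameters follow an idea from universal coding (Rissanen, 1984; Barron and Hengartner, 1998).

## 2. Problem Setup and Preliminaries

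**Exponential families.** Rewards have density $\exp(\theta x-b(\theta))$ with respect to a fixed measure, where $\theta$ lies in an open interval $\Theta$ and $b''>0$. Let $I=b'(\Theta)$ be the set of means and $\vartheta=(b')^{-1}$. The divergence between the laws with means $z$ and $x$ is
$$\mathrm{kl}(z,x)=\sup_{\theta\in\Theta}\{(\theta-\vartheta(x))z-b(\theta)+b(\vartheta(x))\}.$$
We use this formula for all real $z$. On $I^2$, it is real-analytic and $\partial_x\mathrm{kl}(z,x)=(x-z)\vartheta'(x)$. We do not assume a global bound on the variance.

**Multi-armed bandits.** Let $\mathcal M\subset I^K$ be the set of mean vectors with a unique best arm, and $\mathcal M_1$ the subset on which that arm is $1$. Definitions made on $\mathcal M_1$ extend to $\mathcal M$ by relabeling. Put $\Delta_k=\mu_1-\mu_k$, $\theta_k=\vartheta(\mu_k)$ and $\sigma_1^2=b''(\theta_1)$.

Each arm has its own independent stream of i.i.d. rewards. Let $S_{k,n}$ be the sum of the first $n$ rewards of arm $k$, and define
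$$\hat\mu_{k,n}=S_{k,n}/n,\qquad \ell_{k,n}(\theta)=\theta S_{k,n}-nb(\theta).$$
The number of pulls of arm $k$ by time $t$ is $N_k(t)$. The history $\mathcal F_t$ includes any internal randomness of the algorithm.

**Best arm identification with minimal regret.** An algorithm stops at time $\tau_\delta$ and outputs an arm $i_{\rm out}$. It is *$\delta$-PAC* if, on every instance in $\mathcal M$, it stops almost surely and errs with probability at most $\delta$. Its expected regret is $\mathbb E_{\boldsymbol\mu}[R(\tau_\delta)]=\sum_{j>1}\Delta_j\mathbb E_{\boldsymbol\mu}[N_j(\tau_\delta)]$. The two constants in our results are
$$\mathrm I^*(\boldsymbol\mu)=\sum_{j>1}\frac{\Delta_j}{\mathrm{kl}(\mu_j,\mu_1)},\qquad H(\boldsymbol\mu)=\frac1{2\sigma_1^2}\sum_{j>1}\Big(\frac{\Delta_j}{\mathrm{kl}(\mu_j,\mu_1)}\Big)^3 .$$

**Pricing the samples.** For $c\in[0,1]$, let $a_k=c+(1-c)\Delta_k$. With the convention $0\cdot\infty=0$, define the cost
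$$J_c(\boldsymbol\mu)=(1-c)\,\mathbb E_{\boldsymbol\mu}[R(\tau_\delta)]+c\,\mathbb E_{\boldsymbol\mu}[\tau_\delta]=\sum_ka_k\mathbb E_{\boldsymbol\mu}[N_k(\tau_\delta)].$$
The associated allocation problem has value
$$\Gamma_c(\boldsymbol\mu)=\inf\Big\{\sum_ka_kw_k:\ w\ge0,\ \ w_1\mathrm{kl}(\mu_1,x)+w_j\mathrm{kl}(\mu_j,x)\ge1\ \ \forall j>1,\ x\in I\Big\}.$$
In particular, $\Gamma_1=\Gamma^*$.

Parts (a) and (b) of the next lemma are the familiar optimality conditions (Garivier and Kaufmann, 2016; Qin and Russo, 2024). Part (c) controls the singular limit $c\to0$.

**Lemma 1.** *For $\boldsymbol\mu\in\mathcal M_1$ and $c\in[0,1]$, there are crossing points $x_j\in(\mu_j,\mu_1]$ and multipliers $y_j>0$ for $j>1$, and, when $c>0$, an optimal allocation $w$, with the following properties.*

*(a) For $c>0$, $\ w_1(\mu_1-x_j)=w_j(x_j-\mu_j)$ and $w_1\mathrm{kl}(\mu_1,x_j)+w_j\mathrm{kl}(\mu_j,x_j)=1$.*

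*(b) $\Gamma_c=\sum_{j>1}y_j$, and for all $n\in[0,\infty]^K$,*
$$\sum_ka_kn_k=\sum_{j>1}y_j\big(n_1\mathrm{kl}(\mu_1,x_j)+n_j\mathrm{kl}(\mu_j,x_j)\big).\tag{1}$$

*(c) With $s=\sqrt c$, the quantities $sw_1$, $w_j$, $y_j$ and $(\mu_1-x_j)/s$ extend to positive real-analytic functions of $(\boldsymbol\mu,s)\in\mathcal M_1\times[0,1]$. Uniformly on compact sets of instances,*
$$w_1=\sqrt{H/c}+O(1),\qquad \Gamma_c=\mathrm I^*+2\sqrt{Hc}+O(c).$$

We write $\xi_j(\boldsymbol\mu)=\vartheta(x_j(\boldsymbol\mu))$ and suppress the dependence on $c$.

**Definition 2.** A pair $(\boldsymbol\mu,c)$ is *regular* if $\partial x_j/\partial\mu_1\ne0$ for all $j>1$. A set of pairs is regular if all its elements are.

**Lemma 3.** *(a) For every compact $Q\subset\mathcal M_1$, there is $c_0>0$ such that $Q\times[0,c_0]$ is regular. (b) For every $c$, the regular instances form an open set of full measure. (c) Every pair is regular if $K=2$ or if the rewards are Gaussian.*

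By part (a), regularity places no restriction on BAI with minimal regret, where $c\to0$. Both lemmas are proved in Appendix A.

**Other notations.** We assume $\delta\le1/e$, as larger values can be replaced by $1/e$. Set
$$L=\log(1/\delta),\qquad B=L+\tfrac12\log L,\qquad h=L^{-1/2},$$
so that $e^{-B}=\delta h$. A *box* is a product of $K$ nondegenerate compact intervals, and measure means Lebesgue measure. The constant $C$ may change from line to line. Neither $C$ nor the meaning of "small $\delta$" depends on the algorithm.

## 3. Lower Bound

**Theorem 4 (Second-order lower bound).** *Let $Q\subset\mathcal M_1$ be a box and $\mathcal C\subset[0,1]$ a compact set such that $Q\times\mathcal C$ is regular. There is $C$ such that, for all small $\delta$, every $\delta$-PAC algorithm and every $c\in\mathcal C$,*
$$\int_Q\exp\Big(B-\frac{J_c(\boldsymbol\mu)}{\Gamma_c(\boldsymbol\mu)}\Big)\,\mathrm d\boldsymbol\mu\le C .$$

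The theorem has three immediate consequences.

- By Jensen's inequality, the average of $J_c/\Gamma_c$ over $Q$ is at least $B-O(1)$.
- By Markov's inequality, $J_c\ge\Gamma_c(B-t)$ outside a subset of $Q$ of measure at most $Ce^{-t}$.
- By Fatou's lemma, $\limsup_{\delta\to0}(J_c-\Gamma_cB)>-\infty$ almost everywhere.

The case $c=0$ applies to every box and compares the regret with $\mathrm I^*B$.

**Proof sketch of Theorem 4.** The usual argument compares $\boldsymbol\mu$ with the alternative in which arms $1$ and $j$ both have mean $x_j$. A whole curve of instances shares this alternative. Any $\delta$-PAC algorithm collects enough data to distinguish about $\sqrt L$ points of the curve, and these points must share one error budget $\delta$. A typical point therefore receives only $\delta/\sqrt L=e^{-B}$. The full proof is in Appendix B.

Optimizing over $c$ gives a quantitative form of the impossibility result of Yang, Tan and Jin.

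**Theorem 5 (Trade-off).** *Fix a box $Q\subset\mathcal M_1$ and $\varepsilon\in(0,1)$. There is $C$ such that, for all small $\delta$, every $\delta$-PAC algorithm and every $t\ge0$,*
$$\mathbb E_{\boldsymbol\mu}[R(\tau_\delta)]\ge\mathrm I^*(\boldsymbol\mu)B+\frac{(1-\varepsilon)H(\boldsymbol\mu)L^2}{\max\{\mathbb E_{\boldsymbol\mu}[\tau_\delta],\,CL\}}-C(1+t)$$
*for all $\boldsymbol\mu\in Q$ outside a set of measure at most $Ce^{-t}$. With $B$ replaced by $L$ and $t=0$, the inequality holds for every $\boldsymbol\mu\in Q$.*

The proof is in Appendix C.

## 4. The Anchored Elimination Algorithm

The algorithm estimates the instance, takes all the samples it will need from the leading arm, and then eliminates the challengers one at a time. Let
$$\eta=c^{1/4}h\in[1/L,1],\qquad D(\boldsymbol\mu)=\max_{k,k'}\mathrm{kl}(\mu_k,\mu_{k'}).$$

> **Algorithm 1: Anchored Elimination**
>
> **Input:** confidence level $\delta$ and price $c\in[L^{-2},1]$.
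>
> 1. Pull each arm $m_0=\lceil\sqrt L\rceil$ times, obtaining empirical means $\boldsymbol\mu^0$. Let $m$ be the largest power of two in $[m_0,\,L/(2D(\boldsymbol\mu^0))]$.
> 2. Bring every arm to $m$ pulls. Let $q_k=h\lfloor\hat\mu_{k,m}/h\rfloor$, and let $i$ be the best arm of $\boldsymbol q$.
> 3. Bring arm $i$ to $N=\lceil w_i(\boldsymbol q)B\rceil$ pulls. Let $p_i=\eta\lfloor\hat\mu_{i,N}/\eta\rfloor$ and $p_k=q_k$ for $k\ne i$.
> 4. For each $j\neq i$ in turn, pull arm $j$ until its number of pulls $n\ge m$ satisfies $Z_j(n)\ge B+\log(160Kr^7)$.
>
> **Output:** $i_{\rm out}=i$.

The statistic in Step 4 is
$$Z_j(n)=\ell_{i,N}(\vartheta(p_i))+\ell_{j,n}(\vartheta(p_j))-\sup_{\theta\le\theta'}\Big\{\ell_{i,N}(\theta)+\ell_{j,n}(\theta')+\frac{|\theta-\xi_j(\boldsymbol p)|}{\eta}\Big\}.\tag{2}$$
It is a likelihood ratio against the hypothesis $\mu_i\le\mu_j$. The last term demands more evidence against parameters far from the predicted crossing point $\xi_j(\boldsymbol p)$, which we call the *anchor*.

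The index $r=r(\boldsymbol p,m)$ is the smallest positive integer satisfying both of the following conditions.

- **(R1)** $\max_k|p_k|\le r$ and $L/r\le m\le rL$.
- **(R2)** Either $r\ge L$, or every $\boldsymbol p'$ obtained from $\boldsymbol p$ by moving coordinate $i$ by at most $1/r$ lies in $\mathcal M$, has best arm $i$, and satisfies $|\partial_i\xi_j(\boldsymbol p')|\ge1/r$ for all $j\ne i$.

The algorithm *aborts* if any of the following occurs: one of $\boldsymbol\mu^0,\boldsymbol q,\boldsymbol p$ is not in $\mathcal M$; $m$ does not exist; $N<m$; the best arm of $\boldsymbol p$ is not $i$; or the next pull would bring the total above $L^3$.

After an abort, it runs a fallback rule. In rounds $n=2,4,8,\dots$, this rule draws $n$ fresh rewards from each arm $k$, with average $\bar X_k$, and forms the set
$$\{z\in I:\ n\,\mathrm{kl}(\bar X_k,z)\le\log(4Kn/\delta)\}.$$
It stops when all the sets are nonempty and one lies strictly above the others, and outputs that arm.

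**Remark 6.** Designs based on a pilot sample go back to Kiefer and Sacks (1963), and weighted likelihood ratio martingales are standard in BAI (Kaufmann and Koolen, 2021). The new ingredient is the anchor. It gives a test with two unknown means the threshold of a test with one.

## 5. Theoretical Analysis of Anchored Elimination

### 5.1 Main Results

**Theorem 7.** *Let $1\le\varphi(\delta)\le L$ with $\varphi(\delta)\to\infty$ as $\delta\to0$, and run Algorithm 1 with $c=\varphi^{-2}$. The algorithm is $\delta$-PAC. For every $\boldsymbol\mu\in\mathcal M$, and uniformly on compact sets of instances,*
$$\mathbb E_{\boldsymbol\mu}[R(\tau_\delta)]\le\mathrm I^*(\boldsymbol\mu)\big(L+\tfrac12\log L\big)+(1+o(1))\sqrt{H(\boldsymbol\mu)}\,\frac L\varphi+O(1),\tag{Regret}$$
$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]=(1+o(1))\sqrt{H(\boldsymbol\mu)}\,\varphi L.\tag{Samples}$$

Every admissible $\varphi$ gives asymptotically optimal regret. Since $\varphi$ may diverge arbitrarily slowly, the $\omega(L)$ barrier of Yang, Tan and Jin is exact, and the factor $\log^2L$ in their upper bound is unnecessary.

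The middle term of the regret bound equals $(1+o(1))HL^2/\mathbb E_{\boldsymbol\mu}[\tau_\delta]$, so it matches Theorem 5, constant included. For $\varphi=L$, we obtain
$$\mathbb E_{\boldsymbol\mu}[R(\tau_\delta)]\le\mathrm I^*(\boldsymbol\mu)\big(L+\tfrac12\log L\big)+O(1),\qquad\mathbb E_{\boldsymbol\mu}[\tau_\delta]=O(L^2).$$
Conversely, by Theorem 5, an algorithm with this regret throughout a box needs $\Omega(L^2)$ samples on all but an arbitrarily small fraction of the box.

Theorem 7 follows from a bound that is uniform in the price.

**Theorem 8.** *Algorithm 1 is $\delta$-PAC for every $c\in[L^{-2},1]$. For each compact $\mathcal K\subset\mathcal M_1\times[0,1]$, there is $C$ such that, for all small $\delta$ and all $(\boldsymbol\mu,c)\in\mathcal K$ with $c\ge L^{-2}$,*
$$\Big|\mathbb E_{\boldsymbol\mu}[\tau_\delta]-B\sum_kw_k\Big|\le C\sqrt{L/c},\qquad J_c(\boldsymbol\mu)\le\Gamma_c(\boldsymbol\mu)B+C\log L .$$
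*If $\mathcal K$ is regular, then $J_c(\boldsymbol\mu)\le\Gamma_c(\boldsymbol\mu)B+C$.*

Both theorems are proved in Appendix D.

### 5.2 Technical Challenges and Proof Outline

The first challenge is the threshold. A union bound over the rounded estimates $(p_i,p_j)$ involves about $1/(\eta h)\ge L$ values, which would add at least $\log L$. With the anchor, a fixed null parameter gives appreciable weight to only $O(1)$ values of $p_i$ for each $p_j$. The union bound then costs $\log(1/h)=\frac12\log L$. The other arms also affect the anchor, but we can condition on their reward streams at no cost.

The second challenge is that each statistic fluctuates on the scale $\sqrt L$. If all arms are sampled at fixed rates until the slowest statistic crosses its threshold, these fluctuations add to the expected cost. We instead stop each challenger at its own crossing time. Identity (1) and Wald's identity express the cost as a positive combination of expected log-likelihood ratios, and we bound each of them by $B+O(1)$.

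The third challenge is uniformity as $c\to0$. The leader may receive order $L^2$ pulls, while the other means are known only to accuracy $h$. By Lemma 1(c), the anchor has sensitivity $O(\sqrt c)$ to those means. It therefore remains accurate on the finer scale $\eta$.

## 6. Discussion: Comparisons to Related Problems

**Asymptotically optimal regret.** DKL-UCB is $\delta$-PAC and uses $o(L\log^2L)$ samples. By the last assertion of Theorem 5, its regret is at least $\mathrm I^*L+\omega(L/\log^2L)$ on every instance. Theorem 7 reduces the remainder to $\frac12\mathrm I^*\log L+O(1)$, using no more samples, in order, than this requires.

**Best arm identification with minimal samples.** Taking $c=1$ in Theorem 8 gives
$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le\Gamma^*(\boldsymbol\mu)\big(L+\tfrac12\log L\big)+O(1)$$
for all Gaussian instances, all two-armed instances, and almost all instances of any family. Theorem 4 supplies the converse in the senses listed after it. On any remaining instances, the bound is $\Gamma^*L+O(\log L)$.

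**Example 9.** For two unit-variance Gaussian arms with gap $\Delta$, we have $\mathrm I^*=2/\Delta$ and $H=4/\Delta^3$. With $T=\omega(L)$ expected samples, the optimal regret in the sense of Theorems 5 and 7 is
$$\frac{2L+\log L}{\Delta}+(1+o(1))\frac{4L^2}{\Delta^3T}+O(1).$$

## 7. Conclusions and Future Work

We have determined the minimal regret of fixed-confidence BAI up to an additive constant, together with the regret caused by stopping sooner. The necessity of the $\frac12\log L$ term is a statement about most instances, and we do not claim it for each prescribed instance. Our constants are instance-dependent and not optimized, so the results do not establish good performance at moderate $\delta$. It remains open to identify the constant term, and to find the exact coefficient of $\log L$ at irregular pairs with fixed $c>0$.

## Appendix A. Auxiliary Results

### A.1 The Allocation Problem

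**Proof of Lemma 1.** For $x>\mu_j$, define
$$g_j(x)=\mathrm{kl}(\mu_1,x)+\frac{\mu_1-x}{x-\mu_j}\mathrm{kl}(\mu_j,x),\qquad\text{so that}\qquad g_j'(x)=-\frac{\Delta_j\,\mathrm{kl}(\mu_j,x)}{(x-\mu_j)^2}<0 .$$
We have $g_j(\mu_1)=0$ and $g_j(\mu_j+)=\mathrm{kl}(\mu_1,\mu_j)$. Hence the inverse $z_j(v)$ of $g_j$ is analytic in $(v,\boldsymbol\mu)$ for $0\le v<\bar v:=\min_{j>1}\mathrm{kl}(\mu_1,\mu_j)$. We can write $\mu_1-z_j(v)=ve_j(v)$, where $e_j$ is positive and analytic and $e_j(0)=\Delta_j/\mathrm{kl}(\mu_j,\mu_1)$. Let
$$F(v)=\sum_{j>1}a_j\frac{\mathrm{kl}(\mu_1,z_j(v))}{\mathrm{kl}(\mu_j,z_j(v))}.$$
Then $F'>0$ on $(0,\bar v)$, and $F(v)\to\infty$ as $v\uparrow\bar v$.

The ratio $\mathrm{kl}(\mu_1,z)/(\mu_1-z)^2$ is positive and analytic, with value $1/(2\sigma_1^2)$ at $z=\mu_1$. Therefore $F=v^2F_0$, where $F_0$ is positive and analytic in $(v,\boldsymbol\mu,s)$ and equals $H$ at $v=s=0$. The map $v\mapsto v\sqrt{F_0}$ has positive derivative on $[0,\bar v)$. So the equation $v\sqrt{F_0}=s$ has a unique solution $v$, which is analytic in $(\boldsymbol\mu,s)$ by the implicit function theorem. Set
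$$x_j=z_j(v),\qquad w_1=\frac1v,\qquad w_j=\frac{e_j(v)}{x_j-\mu_j},\qquad y_j=\frac{a_j}{\mathrm{kl}(\mu_j,x_j)}.$$

Part (a) follows from $g_j(x_j)=v$, and (1) follows from $F(v)=c=a_1$. By (1), every feasible allocation costs at least $\sum_jy_j$. By (a), $x_j$ minimizes $w_1\mathrm{kl}(\mu_1,x)+w_j\mathrm{kl}(\mu_j,x)$, so $w$ is feasible and costs exactly $\sum_jy_j$. Letting $c\downarrow0$ in these allocations proves the case $c=0$ of (b).

For (c), we have $sw_1=\sqrt{F_0}$ and $(\mu_1-x_j)/s=e_j/\sqrt{F_0}$. At $s=0$, we obtain $\sum_jy_j=\mathrm I^*$ and
$$\partial_s\sum_{j>1}y_j=\sum_{j>1}\frac{\Delta_j}{\mathrm{kl}(\mu_j,\mu_1)^2}\cdot\frac{\Delta_j}{\sigma_1^2}\cdot\frac{e_j(0)}{\sqrt H}=2\sqrt H.\qquad\blacksquare$$

Evaluating the feasibility constraints at $x=\mu_1$ and $x=\mu_j$ also gives
$$w_k\ge1/D(\boldsymbol\mu)\quad\text{for all }k.\tag{3}$$

**Proof of Lemma 3.** (a) By Lemma 1(c), $\partial_1x_j=1+O(\sqrt c)$ uniformly on $Q$.

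(b) The function $\partial_1x_j$ is analytic on the convex open set $\mathcal M_1$, so it suffices to show that it is not identically zero. If it were, $x_j$ would not depend on $\mu_1$. Take $\mu_j$ to be the second largest mean and let $\mu_1\downarrow\mu_j$. This contradicts $\mu_j<x_j\le\mu_1$.

(c) Suppose $c>0$ and $\partial_1x_j=0$ at some instance. Put $\psi_k=\mathrm{kl}(\mu_1,x_k)/\mathrm{kl}(\mu_k,x_k)$. Since $\sum_{k>1}a_k\psi_k=c$ and $\partial_1a_k\ge0$, it is a contradiction to have $\partial_1\psi_k>0$ for all $k>1$. This inequality holds for $k=j$ because $x_j<\mu_1$, which settles $K=2$.

For Gaussian rewards, $g_k(x)=(\mu_1-x)\Delta_k/(2\sigma_1^2)$. Hence
$$\alpha_k:=\frac{\mu_1-x_k}{\Delta_k}=\frac{(\mu_1-x_j)\Delta_j}{\Delta_k^2}\in(0,1),\qquad\psi_k=\Big(\frac{\alpha_k}{1-\alpha_k}\Big)^2 .$$
By the inequality of arithmetic and geometric means,
$$\partial_1\log\alpha_k=\frac1{\mu_1-x_j}+\frac1{\Delta_j}-\frac2{\Delta_k}\ge\frac2{\Delta_k}\big(\alpha_k^{-1/2}-1\big)>0.\qquad\blacksquare$$

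### A.2 Other Technical Lemmas

We use two classical inequalities.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $1/\pi$ with probability at most $\pi$.
- *Lorden's inequality* (Lorden, 1970). Consider a random walk started at $0$ with i.i.d. increments distributed as $Y$, where $\mathbb EY>0$. Its overshoot $O$ at the first passage above any level $z\ge0$ satisfies $\mathbb E[O^2]\le\frac43\mathbb E[(Y^+)^3]/\mathbb EY$.

The next lemma is a variational form of the change of measure in Kaufmann et al. (2016).

**Lemma 10.** *Consider a $\delta$-PAC algorithm, $\boldsymbol\mu\in\mathcal M_1$ and $\boldsymbol\lambda\in I^K$.*

*(a) If $\lambda_1\le\lambda_j$ for some $j>1$, then $\mathbb P_{\boldsymbol\lambda}(\tau_\delta<\infty,\ i_{\rm out}=1)\le\delta$.*

*(b) If $U>0$ is $\mathcal F_{\tau_\delta}$-measurable and $\mathbb E_{\boldsymbol\mu}|\log U|<\infty$, then*
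$$\exp\Big(\mathbb E_{\boldsymbol\mu}[\log U]-\sum_k\mathbb E_{\boldsymbol\mu}[N_k(\tau_\delta)]\,\mathrm{kl}(\mu_k,\lambda_k)\Big)\le\mathbb E_{\boldsymbol\lambda}[U;\ \tau_\delta<\infty].$$

**Proof.** (a) The vector $\boldsymbol\lambda$ is a limit of instances in $\mathcal M\setminus\mathcal M_1$, and $\mathbb P_{\boldsymbol\lambda}(\tau_\delta\le t,\ i_{\rm out}=1)$ is continuous in $\boldsymbol\lambda$. This probability is therefore at most $\delta$. Let $t\to\infty$.

(b) We may assume that the sum is finite. By Wald's identity, it equals $\mathbb E_{\boldsymbol\mu}[\Lambda]$, where $\Lambda$ is the log-likelihood ratio of $\boldsymbol\mu$ to $\boldsymbol\lambda$ at time $\tau_\delta$. The right side equals $\mathbb E_{\boldsymbol\mu}[Ue^{-\Lambda}]$, so Jensen's inequality applies. $\blacksquare$

**Lemma 11.** *The fallback rule is $\delta/2$-PAC. On a compact set of instances, it uses at most $CL$ pulls in expectation.*

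**Proof.** By Chernoff's bound, a given set in round $n$ misses the true mean with probability at most $\delta/(2Kn)$. The sum over arms and rounds is $\delta/2$.

Choose $\varepsilon>0$ below one fifth of every gap, and small enough that all intervals $[\mu_k-2\varepsilon,\mu_k+2\varepsilon]$ stay in a compact subset of $I$. If $n\ge CL$ and $|\bar X_k-\mu_k|\le\varepsilon$ for all $k$, the sets are nonempty and lie in these intervals, so the rule stops. Such a round therefore fails to stop with probability at most $2Ke^{-n/C}$. Summing the lengths of the rounds proves the claim. $\blacksquare$

## Appendix B. Proof of Theorem 4

For $j>1$, let
$$D_j(\boldsymbol\mu)=\mathbb E_{\boldsymbol\mu}[N_1(\tau_\delta)]\,\mathrm{kl}(\mu_1,x_j)+\mathbb E_{\boldsymbol\mu}[N_j(\tau_\delta)]\,\mathrm{kl}(\mu_j,x_j).$$
By Lemma 1(b), $J_c/\Gamma_c\ge\min_jD_j$. It is thus enough to prove $\int_Qe^{-D_j}\mathrm d\boldsymbol\mu\le C\delta h$ for each fixed $j$.

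**Step 1: arm $j$ is sampled often.** Let $n_0=\lfloor L/(4\max_Q\mathrm{kl}(\mu_j,\mu_1))\rfloor$ and
$$E=\{\tau_\delta<\infty,\ i_{\rm out}=1,\ N_j(\tau_\delta)<n_0\}.$$
This event depends on the stream of arm $j$ only through its first $n_0$ rewards. If $\mu_j$ is replaced by $\mu_1$, it has probability at most $\delta$ by Lemma 10(a).

The corresponding log-likelihood ratio is $\ell_{j,n_0}(\theta_j)-\ell_{j,n_0}(\theta_1)$. Under $\boldsymbol\mu$, it has mean at most $L/4$ and variance at most $CL$. Splitting according to whether it exceeds $L/2$ and using Chebyshev's inequality, we get $\mathbb P_{\boldsymbol\mu}(E)\le\delta e^{L/2}+C/L$. Consequently, the event
$$A=\{\tau_\delta<\infty,\ i_{\rm out}=1,\ N_j(\tau_\delta)\ge n_0\}$$
satisfies $\mathbb P_{\boldsymbol\mu}(A^c)\le C/L$.

**Step 2: a localized test function.** For real $v$, define the $\mathcal F_{\tau_\delta}$-measurable variable
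$$U_v=\mathbf 1_A\exp\big(-|\hat\mu_{j,n_0}-v|/h\big)+\delta h .$$
Since $n_0$ is of order $L$,
$$\mathbb E_{\boldsymbol\mu}[\log U_{\mu_j}]\ge-h^{-1}\mathbb E_{\boldsymbol\mu}|\hat\mu_{j,n_0}-\mu_j|-B\,\mathbb P_{\boldsymbol\mu}(A^c)\ge-C.$$
Let $\boldsymbol\lambda(\boldsymbol\mu)$ be $\boldsymbol\mu$ with coordinates $1$ and $j$ both replaced by $x_j(\boldsymbol\mu)$. Lemma 10(b) gives
$$e^{-D_j(\boldsymbol\mu)}\le C\,\mathbb E_{\boldsymbol\lambda(\boldsymbol\mu)}[U_{\mu_j};\ \tau_\delta<\infty].\tag{4}$$

**Step 3: integration.** By regularity and compactness, $|\partial_1x_j|\ge1/C$ on $Q\times\mathcal C$. With the other coordinates fixed, $\mu_1\mapsto x=x_j(\boldsymbol\mu)$ is therefore injective, and its range lies in a fixed compact subinterval of $I$.

Substitute $x$ for $\mu_1$ in the integral of (4). The Jacobian is bounded, and $\boldsymbol\lambda$ now depends only on $x$ and $(\mu_k)_{k\ne1,j}$. Let $Q_j$ be the $j$th side of $Q$. For each fixed $\boldsymbol\lambda$, Tonelli's theorem and Lemma 10(a) give
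$$\int_{Q_j}\mathbb E_{\boldsymbol\lambda}[U_v;\ \tau_\delta<\infty]\,\mathrm dv\le2h\,\mathbb P_{\boldsymbol\lambda}(A)+|Q_j|\delta h\le C\delta h .$$
The remaining variables range over a bounded set, which completes the proof. $\blacksquare$

## Appendix C. Proof of Theorem 5

Let $\varepsilon'=\varepsilon/4$. By Lemmas 1(c) and 3(a), we can choose $\bar s\in(0,1]$ such that $Q\times[0,\bar s^2]$ is regular and
$$\Gamma_{s^2}\ge\mathrm I^*+(2-\varepsilon')\sqrt H\,s\quad\text{on $Q$, for all }s\le\bar s.$$
Put $s_k=(1+\varepsilon')^k/L$ for $k\ge0$. By Theorem 4 and a union bound, outside a set of measure at most $Ce^{-t}$,
$$J_0\ge\mathrm I^*(B-t),\qquad J_{s_k^2}\ge\Gamma_{s_k^2}(B-t-k)\quad\text{whenever }s_k\le\bar s.\tag{5}$$

Fix an instance satisfying (5). Let $T=\max\{\mathbb E[\tau_\delta],CL\}$, with $C\ge\max_Q\sqrt H/\bar s$, and let $s^*=\sqrt HL/T\le\bar s$. If $s^*<1/L$, then $HL^2/T<\sqrt H$, and the bound on $J_0$ suffices.

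Otherwise, choose $k$ with $s^*/(1+\varepsilon')\le s_k\le s^*$. Since $\Gamma_c$ is bounded above and $H$ is bounded away from zero,
$$k\,\Gamma_{s_k^2}\le\varepsilon'\sqrt H(1+\varepsilon')^k+C=\varepsilon'\sqrt Hs_kL+C.$$
Using $\mathbb E[R(\tau_\delta)]\ge J_{s_k^2}-s_k^2T$, we obtain
$$\begin{aligned}\mathbb E[R(\tau_\delta)]-\mathrm I^*B+C(1+t)&\ge(2-2\varepsilon')\sqrt Hs_kL-s_k^2T\\&\ge\Big(\frac{2-2\varepsilon'}{1+\varepsilon'}-1\Big)\frac{HL^2}T\ge(1-\varepsilon)\frac{HL^2}T .\end{aligned}$$

For the last assertion, apply Lemma 10 with $U=\mathbf 1\{i_{\rm out}=1\}+\delta$ and $\boldsymbol\lambda=\boldsymbol\lambda(\boldsymbol\mu)$. This gives $D_j\ge L-\log2-\delta L\ge L-2$. Hence $J_c\ge\Gamma_c(L-2)$ for all $\boldsymbol\mu$ and $c$. Repeat the argument with this bound in place of (5). $\blacksquare$

## Appendix D. Proofs of Theorems 7 and 8

We first prove Theorem 8. Throughout, arm $1$ is the true best arm.

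### D.1 Correctness

The cap of $L^3$ pulls and Lemma 11 give almost sure termination. By the same lemma, the fallback contributes at most $\delta/2$ to the error probability. It remains to show that Step 4 outputs a given arm $i\ne1$ with probability at most $\delta/(2K)$.

Let $\mathcal G$ be generated by the entire streams of all arms other than $1$ and $i$. Consider triples $(m,u,v)$, where $m$ is a power of two, $u\in\eta\mathbb Z\cap I$ and $v\in h\mathbb Z\cap I$. Each triple defines a $\mathcal G$-measurable vector $\boldsymbol p$ by
$$p_i=u,\qquad p_1=v,\qquad p_k=h\lfloor\hat\mu_{k,m}/h\rfloor\quad(k\ne1,i).$$
Call the triple *admissible* if $\boldsymbol p$ lies in $\mathcal M$ and has best arm $i$. Give an admissible triple the $\mathcal G$-measurable weight
$$\pi(m,u,v)=\frac{\delta h}{160K\,r(\boldsymbol p,m)^7}\exp\Big(-\frac{|\theta_i-\xi_1(\boldsymbol p)|}\eta\Big).$$

Conditionally on $\mathcal G$, the process
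$$\exp\big(\ell_{i,N_i(t)}(\vartheta(u))-\ell_{i,N_i(t)}(\theta_i)+\ell_{1,N_1(t)}(\vartheta(v))-\ell_{1,N_1(t)}(\theta_1)\big)$$
is a martingale started at $1$. Suppose that arm $1$ is eliminated by leader $i$. The pair $(\theta,\theta')=(\theta_i,\theta_1)$ is feasible in (2), so the martingale of the realized triple has reached $1/\pi(m,u,v)$. By Ville's inequality and a union bound, the conditional probability of this event is at most the sum of all the weights.

We bound the contribution of the triples with index $r$. By (R1), there are at most $1+2\log_2r\le2r$ choices of $m$ and at most $3r/h$ choices of $v$. Fix both, and cover $[-r,r]$ by $2r^2$ intervals of length $1/r$. Consider the values of $u$ with index $r$ in one such interval.

- If $r\ge L$, there are at most two, because $\eta\ge1/L\ge1/r$.
- If $r<L$, then (R2) and the mean value theorem show that their anchors $\xi_1(\boldsymbol p)$ are at least $\eta/r$ apart.

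In both cases, their exponential factors sum to at most $2\sum_{k\ge0}e^{-k/r}\le4r$. Hence
$$\sum\pi(m,u,v)\le\frac{\delta h}{160K}\sum_{r\ge1}\frac{2r\cdot(3r/h)\cdot2r^2\cdot4r}{r^7}=\frac{48\,\delta}{160K}\sum_{r\ge1}\frac1{r^2}<\frac\delta{2K}.\qquad\blacksquare$$

### D.2 Behavior on a Good Event

From now on, $(\boldsymbol\mu,c)\in\mathcal K$, $c\ge L^{-2}$, and $\delta$ is small. All constants and asymptotic notation are uniform over these pairs. Write
$$s=\sqrt c,\qquad M=\eta^{-2}=L/s\in[L,L^2].$$
Unless an argument is shown, $w_k,x_j,y_j,\xi_j$ are evaluated at $\boldsymbol\mu$. By Lemma 1(c), for $j>1$,
$$w_1\asymp1/s,\qquad \mu_1-x_j\asymp s,\qquad w_j\asymp y_j\asymp x_j-\mu_j\asymp1.\tag{6}$$

We control all the noise by one random variable,
$$W=1+\max_k\ \max_{a\in\{\sqrt L,\,L,\,M\}}\ \sup_{n\ge1}\frac{|S_{k,n}-n\mu_k|}{\sqrt a+n/\sqrt a}.$$
Since $b''$ is locally bounded, each process $\exp(\pm(S_{k,n}-n\mu_k)/\sqrt a-Cn/a)$ is a supermartingale. Ville's inequality gives
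$$\mathbb P(W>1+t)\le6Ke^{-t}\qquad(t\ge C).\tag{7}$$
Thus $\mathbb E[W^2]\le C$, and the event $\mathcal E=\{W\le\log^2L\}$ satisfies $\mathbb P(\mathcal E^c)\le L^{-10}$.

When the leader is arm $1$, define for $n\ge m$
$$\Lambda_j(n)=\ell_{1,N}(\theta_1)-\ell_{1,N}(\xi_j)+\ell_{j,n}(\theta_j)-\ell_{j,n}(\xi_j).$$
Let $n_j$ be the number of pulls at which arm $j$ is eliminated. Let $\bar r$ be a sufficiently large constant if $\mathcal K$ is regular, and let $\bar r=\lceil L\rceil$ otherwise.

**Lemma 12.** *On $\mathcal E$, the algorithm does not abort and its leader is arm $1$. Moreover, for all $j>1$,*
$$|N-w_1B|\le CW\sqrt L/s,\qquad|n_j-w_jB|\le CW\sqrt L,\tag{8}$$
$$\Lambda_j(m)\le B,\qquad\Lambda_j(n)\le B+C_0(W^2+\log\bar r)\quad\text{for }m\le n<n_j,\tag{9}$$
*where $C_0$ is a constant.*

**Proof.** We ignore the cap of $L^3$ pulls during the proof. By (8), only $O(L^2)$ pulls are used, so the cap is not reached.

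**Step 1: the estimates.** We have $\|\boldsymbol\mu^0-\boldsymbol\mu\|_\infty\le2WL^{-1/4}=o(1)$. Hence $m$ exists and $m\asymp L$. By (3), $m\le0.6\,w_kB$ for every $k$. It follows that $\|\boldsymbol q-\boldsymbol\mu\|_\infty\le CWh$, so $\boldsymbol q\in\mathcal M_1$.

Because $sw_1$ is locally Lipschitz, the first bound in (8) holds. In particular, $N\asymp M$ and $N\ge m$. Therefore $|p_1-\mu_1|\le CW\eta$ and $\boldsymbol p\in\mathcal M_1$. Because $(\mu_1-x_j)/s$ is locally Lipschitz and $sh\le\eta$,
$$|\xi_j(\boldsymbol p)-\xi_j|\le C\big(|p_1-\mu_1|+s\|\boldsymbol p-\boldsymbol\mu\|_\infty\big)\le CW\eta.\tag{10}$$

The integer $\lceil L\rceil$ satisfies (R1) and (R2). If $\mathcal K$ is regular, then $|\partial_1\xi_j|$ is bounded below on a neighborhood of $\mathcal K$, so a fixed large integer satisfies them too. Thus $r\le\bar r$.

**Step 2: the drift.** Fix $j$, and write $x=x_j$, $\xi=\xi_j$ and $n^*=w_jB$. For $z\in I$,
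$$\ell_{k,n}(\theta_k)-\ell_{k,n}(\vartheta(z))=n\,\mathrm{kl}(\mu_k,z)+(\theta_k-\vartheta(z))(S_{k,n}-n\mu_k).\tag{11}$$
By (6), $\mathrm{kl}(\mu_1,x)\le Cs^2$ and $|\theta_1-\xi|\le Cs$. Also $s\sqrt M\le\sqrt L$. Combining (11) with Lemma 1(a) and the bound on $N$, we get, for $m\le n\le2n^*$,
$$\Lambda_j(n)=B+(n-n^*)\,\mathrm{kl}(\mu_j,x)+O(W\sqrt L).\tag{12}$$

In the same range, (11) and Step 1 give
$$|\ell_{1,N}(\theta_1)-\ell_{1,N}(\vartheta(p_1))|+|\ell_{j,n}(\theta_j)-\ell_{j,n}(\vartheta(p_j))|\le CW^2.\tag{13}$$
Choosing $\theta=\theta'=\xi$ in (2) therefore shows that
$$Z_j(n)\le\Lambda_j(n)+CW^2.\tag{14}$$

**Step 3: a reverse inequality.** Suppose $|n-n^*|\le L^{2/3}$. Then $S_{j,n}<nx$. For $\theta\le\theta'$, concavity gives
$$\ell_{j,n}(\theta')\le\ell_{j,n}(\xi)+(\theta'-\xi)(S_{j,n}-nx)\le\ell_{j,n}(\xi)+(\theta-\xi)(S_{j,n}-nx).$$
Put $G=S_{1,N}+S_{j,n}-(N+n)x$. By (10), the supremum in (2) is at most
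$$\ell_{1,N}(\xi)+\ell_{j,n}(\xi)+CW+\max_\pm\ \sup_\theta\big\{(Nx+G\pm\sqrt M)(\theta-\xi)-N(b(\theta)-b(\xi))\big\}.$$
By the definition of $\mathrm{kl}$, the inner supremum equals $N\,\mathrm{kl}\big(x+(G\pm\sqrt M)/N,\ x\big)$.

The balance equation in Lemma 1(a) cancels the leading part of $G$, leaving
$$|G|\le CW\sqrt M+|N-w_1B|(\mu_1-x)+C|n-n^*|\le C\big(W\sqrt M+|n-n^*|\big).$$
Hence $(|G|+\sqrt M)/N=o(1)$, and the inner supremum is at most $C(|G|+\sqrt M)^2/N$. Together with (13), this proves
$$Z_j(n)\ge\Lambda_j(n)-C\Big(W^2+\frac{(n-n^*)^2}L\Big)\qquad\text{for }|n-n^*|\le L^{2/3}.\tag{15}$$

**Step 4: the elimination time.** The threshold lies in $[B,\,B+C\log L]$. The error terms in (14) and (15) are $O(\sqrt L)$, and $\mathrm{kl}(\mu_j,x)$ is bounded below. By (12), we can therefore choose a constant $C_1$ with two properties.

- For $m\le n\le n^*-C_1W\sqrt L$, both $\Lambda_j(n)$ and $Z_j(n)$ are below $B$.
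- At $n=\lceil n^*+C_1W\sqrt L\rceil$, the statistic $Z_j(n)$ exceeds the threshold.

The first range contains $m$, and $C_1W\sqrt L+1\le L^{2/3}$ for small $\delta$. This proves the second bound in (8), and proves (9) in the first range.

For each remaining $n<n_j$, we have $(n-n^*)^2/L\le CW^2$ and $Z_j(n)<B+\log(160K\bar r^7)$. Now (15) gives (9). $\blacksquare$

### D.3 Expected Cost and Sample Complexity

Let $\sigma\le L^3$ be the time at which Steps 1–4 finish or abort. An abort has probability at most $L^{-10}$. By Lemma 11, the fallback then contributes $o(1)$ to both the expected cost and the expected number of pulls. Taking expectations in (8) proves the sample complexity bound of Theorem 8.

**Bounding the overshoot.** Fix $j>1$. Suppose that the loop for arm $j$ starts with leader $1$ and $\Lambda_j(m)\le B$. Conditionally on the history at that time, $(\Lambda_j(n))_{n\ge m}$, continued along the stream of arm $j$, is a random walk. Its drift $\mathrm{kl}(\mu_j,x_j)$ is bounded below, and its increments have bounded third absolute moment.

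For each integer $k\ge0$, let $O_k$ be the overshoot of this walk above $B+C_0\log\bar r+k$. Set $O_k=0$ if the loop does not start as supposed. By Lorden's inequality, $\mathbb E[O_k^2]\le C$ for every $k$.

Let $\kappa=\lceil C_0W^2\rceil$. On $\mathcal E$, (9) shows that the walk has not exceeded level $B+C_0\log\bar r+\kappa$ before $n_j$. Hence
$$\Lambda_j(n_j)\le B+C_0\log\bar r+\kappa+O_\kappa .$$
The level $\kappa$ depends on the walk, but the Cauchy–Schwarz inequality and (7) give
$$\mathbb E[O_\kappa]\le\sum_k\sqrt{\mathbb E[O_k^2]\,\mathbb P(\kappa=k)}\le C\sum_ke^{-\sqrt k/C}\le C.$$
Therefore
$$\mathbb E[\Lambda_j(n_j);\ \mathcal E]\le B+C(1+\log\bar r).\tag{16}$$

**Bounding the cost.** On the whole probability space, define
$$\Lambda_j^\sigma=\sum_{k\in\{1,j\}}\big(\ell_{k,N_k(\sigma)}(\theta_k)-\ell_{k,N_k(\sigma)}(\xi_j)\big).$$
It equals $\Lambda_j(n_j)$ on $\mathcal E$. It is a sum of at most $L^3$ increments with bounded second moments, so
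$$\mathbb E[|\Lambda_j^\sigma|;\ \mathcal E^c]\le CL^3\sqrt{\mathbb P(\mathcal E^c)}=o(1).$$
Wald's identity at the bounded stopping time $\sigma$, together with (16), gives
$$\mathbb E[N_1(\sigma)]\,\mathrm{kl}(\mu_1,x_j)+\mathbb E[N_j(\sigma)]\,\mathrm{kl}(\mu_j,x_j)=\mathbb E[\Lambda_j^\sigma]\le B+C(1+\log\bar r).$$
Multiply by $y_j$, sum over $j$, and apply (1). Adding the cost of the fallback, we conclude that
$$J_c(\boldsymbol\mu)\le\Gamma_c(\boldsymbol\mu)B+C(1+\log\bar r).$$
The two choices of $\bar r$ give the two cost bounds of Theorem 8. $\blacksquare$

### D.4 Proof of Theorem 7

Let $Q\subset\mathcal M_1$ be compact. By Lemma 3(a), $\mathcal K=Q\times[0,c_0]$ is regular for some $c_0>0$, and $c=\varphi^{-2}\le c_0$ for small $\delta$. Theorem 8 and Lemma 1(c) give
$$\mathbb E[\tau_\delta]=\big(\sqrt H\varphi+O(1)\big)B+O(\varphi\sqrt L)=(1+o(1))\sqrt H\varphi L .$$
They also give
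$$\begin{aligned}(1-\varphi^{-2})\,\mathbb E[R(\tau_\delta)]&=J_c-\varphi^{-2}\,\mathbb E[\tau_\delta]\\&\le\Big(\mathrm I^*+\frac{2\sqrt H}\varphi+O(\varphi^{-2})\Big)B-(1+o(1))\frac{\sqrt HL}\varphi+O(1)\\&=\mathrm I^*B+(1+o(1))\frac{\sqrt HL}\varphi+O(1).\end{aligned}$$
Dividing by $1-\varphi^{-2}$ changes the right side by $O(L/\varphi^2)=o(L/\varphi)$. $\blacksquare$
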